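# One lower triangular matrix or almost all: estimating equations for type II covariates in longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In longitudinal imaging studies, a covariate such as whole brain volume may be uncorrelated with present and earlier errors but correlated with later ones. Shi et al. (2011) handle such type II covariates by empirical likelihood, with estimating equations generated by $s_0$ lower triangular matrices. We ask how much efficiency $s_0$ matrices can guarantee over all covariate processes, relative to the full system of $m(m+1)/2$ equations for $m$ visits. For every error covariance, the best single matrix guarantees exactly $1-\rho^2$, where $\rho$ is the largest canonical correlation between past and future errors. For Markov errors we find the best guarantee for every $s_0$. Under AR-1 errors it remains $1-\rho^2$ up to $s_0=m(m-1)/2$ and jumps to 1 with one more matrix, although one matrix is fully efficient for a type I covariate. For general stationary errors, $o(m^2)$ matrices are asymptotically no better than one. With a spectral density bounded above and away from zero, this persists for well-conditioned covariates. Matrices fitted to the covariate process avoid the obstruction.

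## 1. Introduction

Repeated brain scans are usually analyzed together with covariates that change from visit to visit. Generalized estimating equations (GEE) with a nondiagonal working covariance can then be biased [Liang and Zeger (1986), Pepe and Anderson (1994)]. Lai and Small (2007) classified covariates by which products of a covariate at visit $s$ and an error at visit $j$ have mean zero. All of them do for type I, and those with $s\ge j$ do for type II.

For type I covariates there is an economical theory. A few basis matrices whose span contains the inverse error covariance give full efficiency, whatever the covariate process [Qu, Lindsay and Li (2000)]. Shi et al. (2011) carry this device over to type II covariates. Their adjusted exponentially tilted empirical likelihood (AETEL) uses lower triangular matrices $L^{(1)},\ldots,L^{(s_0)}$, and the choice they spell out has $s_0=m(m+1)/2$.

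Later proposals use fewer equations. Zhou et al. (2014) delete the invalid entries from the usual basis matrices, and Chen and Westgate (2017) delete them from the inverse working correlation. Other work selects or regroups the equations [Lalonde, Wilson and Yin (2014), Ramezani and Wilson (2026)]. In econometrics, the optimal instruments for a *given* covariate process are well understood [Hayashi and Sims (1983), Keane and Runkle (1992), Chamberlain (1992)]. So is the redundancy of moment conditions under a given law [Breusch et al. (1999)].

To our knowledge, this literature leaves two questions open. The first is what a small family of lower triangular matrices can guarantee without knowledge of the covariate process. Classical guarantees, such as that of Bloomfield and Watson (1975), concern ordinary least squares. The second is how the guarantee improves as matrices are added. This matters because the number of equations must stay below the number of subjects.

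We answer the first question exactly for every error covariance. The main tool is the distance formula of Arveson (1975), and the answer involves the angle between past and future studied by Helson and Szegő (1960). For the second question we prove a general lower bound on the number of matrices and show that it is attained, at every level of efficiency, for Markov errors. The bound rests on a covariate that hides a strong instrument in one linear combination of its later values.

Section 2 gives the model and the theorems. Section 3 evaluates them numerically, Section 4 applies them to the visit schedule of the hippocampus study, and Section 5 discusses their limits. All proofs are in the supplementary material at the end.

## 2. Data and methods

### 2.1. The motivating study

In the schizophrenia study of Shi et al. (2011), scans were scheduled at about 0, 3, 6, 13, 24, 36 and 47 months. One response was hippocampal thickness at each medial atom, and the authors' tests led them to treat whole brain volume as a type II covariate. We use only the schedule.

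### 2.2. Estimating equations and their guarantees

Subjects are independent and identically distributed, with $m\ge2$ visits and
$$y_j=\beta x_j+\varepsilon_j,\qquad j=1,\ldots,m.$$
The errors have mean zero. The matrices $\Sigma=\operatorname{Cov}(\varepsilon)$ and $A=E(xx^T)$ are positive definite. We assume:

- **(A1)** $E(x_s\varepsilon_j)=0$ for $s\ge j$.
- **(A2)** $E(x_s\varepsilon_jx_t\varepsilon_l)=A_{st}\Sigma_{jl}$ for $s\ge j$ and $t\ge l$.

Both conditions hold if $x$ and $\varepsilon$ are independent. Condition (A2) also follows from (A1) when $(x,\varepsilon)$ is Gaussian, as in Study II of Shi et al. (2011). Indeed, the only other term in the fourth moment is $E(x_s\varepsilon_l)E(x_t\varepsilon_j)$, and it is nonzero only if $s<l\le t<j\le s$, which is impossible.

Let $\mathcal T$ be the space of lower triangular $m\times m$ matrices. A *family* is a subspace $\mathcal L\subset\mathcal T$. A basis $L^{(1)},\ldots,L^{(s_0)}$ of it gives the estimating functions $x^TL^{(b)}(y-\beta x)$. The function $x^TL\varepsilon$ has expected slope $-\operatorname{tr}(LA)$ and variance $\operatorname{tr}(L^TAL\Sigma)$. Hence the asymptotic variance of AETEL [Shi et al. (2011), Theorem 2.1], or of any optimally weighted moment estimator, is the reciprocal of
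$$I_{\mathcal L}(A)=\sup_{L\in\mathcal L}\{2\operatorname{tr}(LA)-\operatorname{tr}(L^TAL\Sigma)\}.\tag{2.1}$$

Write $I_{\rm II}=I_{\mathcal T}$ for the information in the full type II system. The supremum over all matrices is $I_{\rm I}=\operatorname{tr}(A\Sigma^{-1})\ge I_{\rm II}$. This is the information of generalized least squares when $x$ and $\varepsilon$ are independent. Define
$$\operatorname{eff}(\mathcal L)=\inf_{A\succ0}\frac{I_{\mathcal L}(A)}{I_{\rm II}(A)},\qquad \mathcal E(s_0)=\sup_{\dim\mathcal L\le s_0}\operatorname{eff}(\mathcal L).$$
The family is allowed to depend on $\Sigma$, which only strengthens our impossibility results. It may not depend on $A$. The corresponding quantity for type I covariates equals 1 already at $s_0=1$.

For $1\le k<l\le m$, let $\rho(k,l)$ be the largest canonical correlation between $(\varepsilon_1,\ldots,\varepsilon_k)$ and $(\varepsilon_{k+1},\ldots,\varepsilon_l)$. Put
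$$\rho=\max_k\rho(k,m),\qquad R_l=\rho(l-1,l).$$
Thus $R_l$ is the multiple correlation of $\varepsilon_l$ with the earlier errors.

### 2.3. One matrix

**Theorem 2.1.** *For every $\Sigma$, the following hold.*

*(a) There is an invertible lower triangular matrix $V$, depending only on $\Sigma$, such that the equation $x^TV^{-1}(y-\beta x)$ has information at least $(1-\rho^2)I_{\rm I}(A)$ for every $A$. If each subject attends a set $S$ of visits independent of $(x,\varepsilon)$, then using the submatrix $V_{SS}$ gives information at least $(1-\rho^2)E(x_S^T\Sigma_{SS}^{-1}x_S)$.*

*(b) $\displaystyle \mathcal E(1)=\inf_{A\succ0}I_{\rm II}(A)/I_{\rm I}(A)=1-\rho^2$.*

The minimax single equation is therefore a GEE with a lower triangular working covariance. Part (b) also gives the exact worst-case cost of treating a type I covariate as type II.

### 2.4. Many matrices

**Theorem 2.2.** *For every $\Sigma$, the following hold.*

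*(a) Let $(k_1,l_1],\ldots,(k_r,l_r]$ be disjoint intervals of integers with $1\le k_i<l_i\le m$. If $\operatorname{eff}(\mathcal L)>1-\min_i\rho(k_i,l_i)^2$, then*
$$\dim\mathcal L\ge1+\sum_{i=1}^r(m-l_i+1).$$

*(b) $\mathcal E\big(\binom m2+1\big)=1$. If $l$ minimizes $R_l$ over $2\le l\le m$, then*
$$\mathcal E(s_0)=1-R_l^2\qquad\text{for }\ \binom m2-(m-l)\le s_0\le\binom m2 .$$

Unless some error is uncorrelated with all earlier ones, the full system can be shortened by only $m-1$ equations without loss.

Call the errors *Markov* if the best linear predictor of each $\varepsilon_j$ from its predecessors involves only $\varepsilon_{j-1}$. Write $r_j=\operatorname{corr}(\varepsilon_{j-1},\varepsilon_j)$, so that $R_j=|r_j|$.

**Theorem 2.3.** *Suppose that the errors are Markov, and let $0\le\gamma<1$.*

*(a) The least $s_0$ with $\mathcal E(s_0)\ge1-\gamma^2$ is*
$$1+\sum_{j:\,|r_j|>\gamma}(m-j+1).$$

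*(b) This number is attained as follows. Take the GEE whose working covariance is the lower triangle of $\Sigma$, diagonal included. For each $j$ with $|r_j|>\gamma$, add the products of $x_j,\ldots,x_m$ with the $j$th one-step prediction error of $\varepsilon$.*

*(c) If $\Sigma_{jl}=a^{|j-l|}$ with $0<|a|<1$, then*
$$\mathcal E(s_0)=\begin{cases}1-a^2,&1\le s_0\le\binom m2,\\[2pt] 1,&s_0>\binom m2.\end{cases}$$

In (c) the optimal single equation is $x_1\varepsilon_1+\sum_{j\ge2}x_j(\varepsilon_j-a\varepsilon_{j-1})$. The identity and the subdiagonal shift span it for every $a$. These two matrices, chosen without knowing $a$, thus have a guarantee that no $\binom m2$ matrices can improve.

Now let the errors be $m$ consecutive terms of a stationary sequence. Let $\varrho_h$ be the largest canonical correlation between two adjacent blocks of length $h$, and let $\varrho_\infty$ be the limit of this nondecreasing sequence.

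**Theorem 2.4.** *For stationary errors, the following hold.*

*(a) If $m\ge3h$ and $1\le s_0\le(m-3h)^2/(2h)$, then*
$$1-\varrho_\infty^2\le\mathcal E(s_0)\le1-\varrho_h^2 .$$
*Hence $\mathcal E(s_0)\to1-\varrho_\infty^2$ whenever $m\to\infty$ and $1\le s_0=o(m^2)$. For an autoregression of order $h$, the two bounds coincide.*

*(b) Suppose that the spectral density is bounded above and away from zero. For every $\alpha>0$ there are $B,\tau,m_0>0$ with the following property. If $m\ge m_0$ and $\dim\mathcal L\le\tau m^2$, then some $A$ with condition number at most $B$ satisfies*
$$I_{\mathcal L}(A)\le(1-\varrho_\infty^2+\alpha)I_{\rm II}(A).$$

The unfavorable covariates behind Theorem 2.2 are nearly singular. Part (b) shows that the need for order $m^2$ matrices does not depend on that feature.

These results restrict AETEL. Its weights satisfy $\sum_{i\le n}(p_i-a_np_{n+1}/n)g_i=0$, where $g_i$ is the estimating function of subject $i$ and $a_n$ is the adjustment level. If the $g_i$ are linearly independent, as is typical once $s_0\ge n$, the weights do not depend on $\beta$. Under AR-1 errors, a prespecified family can therefore usefully improve on the one-matrix guarantee only when $n$ exceeds about $m^2/2$.

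### 2.5. Matrices fitted to the covariates

The obstruction disappears when the matrices may depend on $A$. The next statement quantifies the familiar split-sample instrumental variable construction [Angrist and Krueger (1995)] in terms of $\rho$.

**Proposition 2.5.** *Let $x$ be centered Gaussian, and suppose that $n_0>m$ independent pilot copies of $x$ are available. There is a lower triangular $\hat L$, computed from them and $\Sigma$, such that for every $A$,*
$$E\,\frac{I_{\operatorname{span}\hat L}(A)}{I_{\rm II}(A)}\ge1-\frac{m-1}{n_0-m}\cdot\frac{\rho^2}{1-\rho^2}.$$
*For AR-1 errors, $\hat L$ lies in the span of three matrices that do not involve $a$. They correspond to*
$$\sum_{j\ge1}x_j\varepsilon_j,\qquad \sum_{j\ge2}(x_j\varepsilon_{j-1}+\hat y_j\varepsilon_j),\qquad \sum_{j\ge2}\hat y_j\varepsilon_{j-1}-x_1\varepsilon_1,$$
*where $\hat y_j$ is the pilot least squares prediction of $x_{j-1}$ from $x_j,\ldots,x_m$.*

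**Remark 2.6.** With several covariates, apply each matrix to every column of the design and compare information matrices in the positive semidefinite order. The function $\mathcal E(s_0)$ is then bounded in the same way, and all its exact values above are unchanged (Section S.7).

## 3. Numerical studies

All values below come from formulas. No simulation is involved.

### 3.1. Study I: Three single matrices

Let $\Sigma_{jl}=a^{|j-l|}$ with $0<a<1$, and put $f=(1+a)/(1-a)$. Write $\mathbf 1$ for the constant vector and $v$ for the alternating one. Up to end effects, $\Sigma$ multiplies them by $f$ and $1/f$.

Suppose that $L^T$ multiplies them by $\ell_+$ and $\ell_-$, again up to end effects. For working independence, $\ell_\pm=1$. For the lower triangle of $\Sigma^{-1}$, suitably scaled, $\ell_\pm=1\mp a+a^2$.

Take $A=\mathbf 1\mathbf 1^T/\ell_++vv^T/\ell_-$. The last two covariate values determine all the others, so $I_{\rm II}=I_{\rm I}-O(1)$ by (S.2). As $m\to\infty$, the efficiency of $L$ tends to
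$$\frac{4n_+n_-}{(n_++n_-)^2},\qquad n_+=\ell_+f,\quad n_-=\ell_-/f.$$
Although $A$ is singular, this bounds the limiting guarantee from above. The reason is that $I_{\rm II}$ is lower semicontinuous in $A$, while the information of $L$ is continuous there.

**Table 1.** Guarantees for long AR-1 series. The middle columns are upper bounds and the last column is exact.

| $a$ | Independence | Invert $\Sigma$, then truncate | Truncate $\Sigma$, then invert |
|---|---|---|---|
| 0.5 | 0.360 | 0.654 | 0.750 |
| 0.8 | 0.048 | 0.134 | 0.360 |
| 0.9 | 0.011 | 0.032 | 0.190 |

The order of the two operations matters. As $a\to1$, truncating the inverse guarantees at most order $(1-a)^2$, whereas inverting the truncation guarantees order $1-a$.

### 3.2. Study II: Exchangeable errors

Take $m=5$ and exchangeable correlation $1/2$, as in Study I of Shi et al. (2011). Then $\rho^2=1/2$ and $(R_2^2,R_3^2,R_4^2,R_5^2)=(1/4,1/3,3/8,2/5)$. Theorems 2.1 and 2.2 give
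$$\mathcal E(1)=\tfrac12,\qquad \mathcal E(6)\le\tfrac23,\qquad \mathcal E(7)=\cdots=\mathcal E(10)=\tfrac34,\qquad \mathcal E(11)=1 .$$

## 4. Hippocampus study design

Consider a subject who attends all seven scheduled visits. Suppose, for illustration, that errors $t$ months apart have correlation $\phi^t$ with $0<\phi<1$. The gaps between visits are 3, 3, 7, 11, 12 and 11 months. By Theorem 2.3, removing the loss at these gaps costs 6, 5, 4, 3, 2 and 1 matrices, respectively.

**Table 2.** The best possible guarantee on this schedule.

| $s_0$ | $\mathcal E(s_0)$ | $\phi=0.90$ | $\phi=0.95$ |
|---|---|---|---|
| 1–11 | $1-\phi^{6}$ | 0.469 | 0.265 |
| 12–15 | $1-\phi^{14}$ | 0.771 | 0.512 |
| 16–19 | $1-\phi^{22}$ | 0.902 | 0.676 |
| 20–21 | $1-\phi^{24}$ | 0.920 | 0.708 |
| 22–28 | $1$ | 1 | 1 |

The closely spaced early visits are both the most damaging and the most expensive to repair. Eleven matrices guarantee no more than one.

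## 5. Discussion

For a type I covariate, the error correlation determines a short and efficient list of estimating equations. For a type II covariate, no such list exists in general, even when the correlation is known. Under AR-1 errors, the alternatives are to accept the guarantee of one triangular working covariance, to use nearly the whole system, or to fit the matrices to the covariates. The last option suits imaging studies, because the regressions that define $\hat y_j$ are the same at every voxel.

Our comparisons concern first-order information under (A2). They are worst-case statements, and a particular covariate can gain much from a few extra matrices. For non-Markov errors we determine $\mathcal E(s_0)$ exactly at both ends of its range, and on a long initial stretch for autoregressions. Its values in between remain open.

## Supplementary material: Proofs

### S.1. Preliminaries

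Let $\mathbf e_j$ be the coordinate vectors and $\Sigma_k$ the leading $k\times k$ block of $\Sigma$. For $u\in\mathbb R^m$, put
$$N_k(u)=u_{1:k}^T\Sigma_k^{-1}u_{1:k}=\max\{2u^Ty-y^T\Sigma y:\ \operatorname{supp}y\subset[1,k]\}.$$
Partition $\Sigma_l$ after index $k$. If $u$ is supported on $[1,k]$, block inversion gives $N_l(u)=u_{1:k}^T(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})^{-1}u_{1:k}$. Therefore
$$\min_{u\ne0,\ \operatorname{supp}u\subset[1,k]}\frac{N_k(u)}{N_l(u)}=1-\rho(k,l)^2.\tag{S.1}$$
We often use the fact that $L^Tu$ is supported on $[1,k]$ whenever $u$ is and $L\in\mathcal T$.

Write $\Sigma=CC^T$ with $C$ lower triangular and positive diagonal, and set $\eta=C^{-1}\varepsilon$ and $t=C^{-1}x$. Let $P_j$ be the $L^2$ projection onto $\mathcal X_j=\operatorname{span}(x_j,\ldots,x_m)$. For random variables, $\|\cdot\|$ is the $L^2$ norm.

For $L\in\mathcal T$ we have $x^TL\varepsilon=\sum_jz_j\eta_j$ with $z=(LC)^Tx$. As $L$ ranges over $\mathcal T$, the vector $z$ ranges over $\mathcal X_1\times\cdots\times\mathcal X_m$. The expression in braces in (2.1) equals $\sum_j\{2E(z_jt_j)-\|z_j\|^2\}$. Thus, even for singular $A$,
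$$I_{\rm I}=\sum_j\|t_j\|^2,\qquad I_{\rm II}=\sum_j\|P_jt_j\|^2,\qquad I_{\rm II}-I_{\mathcal L}=\min_{L\in\mathcal L}\sum_j\|P_jt_j-z_j\|^2 .\tag{S.2}$$

Suppose that $w_1,\ldots,w_r$ are supported on $[l,m]$ and that the variables $w_i^Tx$ are nonzero and orthogonal. These variables lie in $\mathcal X_j$ for every $j\le l$. Since $\sum_{j\le l}(C^{-1}v)_j^2=N_l(v)$, Bessel's inequality gives
$$I_{\rm II}(A)\ge\sum_{i=1}^r\frac{N_l(Aw_i)}{w_i^TAw_i}.\tag{S.3}$$

**Lemma S.1 (hidden instrument).** *Let $k<l$, and let $w\neq0$ be supported on $[l,m]$. Suppose that every $z\in\mathbb R^m$ with $wz^T\in\mathcal L$ is supported on $[1,k]$. Then $\operatorname{eff}(\mathcal L)\le1-\rho(k,l)^2$.*

*Proof.* Take $|w|=1$ and let $u$ attain (S.1). For $0<\delta\le1$, set
$$\kappa=\delta^2,\qquad v=u+\kappa w,\qquad Q=I-ww^T,\qquad A=vv^T+\delta Q .$$
Since $w^Tv=\kappa\ne0$, the matrix $A$ is positive definite. Also $Aw=\kappa v$ and $w^TAw=\kappa^2$. By (S.3), $I_{\rm II}(A)\ge N_l(v)$, which tends to $N_l(u)$ as $\delta\to0$.

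Let $\mathcal L_0$ consist of the matrices in $\mathcal L$ of the form $wz^T$, and fix a complement $\mathcal L_1$ of $\mathcal L_0$ in $\mathcal L$. The map $L\mapsto QL$ is injective on $\mathcal L_1$. So for some $c>0$ not depending on $\delta$,
$$\tfrac12\operatorname{tr}(L_1^TQL_1\Sigma)\ge c\|L_1\|_F^2\qquad(L_1\in\mathcal L_1).$$

Write $L=wz^T+L_1\in\mathcal L$. Then $QL=QL_1$ and $L^Tv=y+\kappa b$, where $b=L_1^Tw$ and $y=\kappa z+L_1^Tu$. By hypothesis, $y$ is supported on $[1,k]$. The expression in (2.1) is the sum of a contribution from $vv^T$ and one from $\delta Q$. The first is
$$2v^T(y+\kappa b)-(y+\kappa b)^T\Sigma(y+\kappa b)\le N_k(u-\kappa\Sigma b)+2\kappa v^Tb\le N_k(u)+K\kappa(1+\|L_1\|_F^2),$$
where $K$ depends only on $u$ and $\Sigma$.

For the second, Cauchy–Schwarz gives $2\operatorname{tr}(QL_1)-\frac12\operatorname{tr}(L_1^TQL_1\Sigma)\le2\operatorname{tr}\Sigma^{-1}$. Hence
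$$\delta\{2\operatorname{tr}(QL_1)-\operatorname{tr}(L_1^TQL_1\Sigma)\}\le2\delta\operatorname{tr}\Sigma^{-1}-c\delta\|L_1\|_F^2 .$$
Once $K\delta\le c$, adding the two bounds gives
$$I_{\mathcal L}(A)\le N_k(u)+2\delta\operatorname{tr}\Sigma^{-1}+K\delta^2 .$$
Let $\delta\to0$ and use (S.1). ∎

### S.2. Proof of Theorem 2.2

(a) Fix $i$. The vectors $\mathbf e_{l_i}$ and $\mathbf e_{l_i}+\mathbf e_s$, for $l_i<s\le m$, are linearly independent. For each such vector $w$, Lemma S.1 provides a matrix $wz^T\in\mathcal L$ whose factor $z$ is not supported on $[1,k_i]$. Since $w_{l_i}\neq0$ and $wz^T$ is lower triangular, $z$ is supported on $[1,l_i]$. So the last nonzero column of $wz^T$ has its index in $(k_i,l_i]$.

Doing this for all $i$ gives $\sum_i(m-l_i+1)$ matrices, and we claim they are linearly independent. Suppose that a nontrivial combination vanishes. Let $j$ be the largest index of a nonzero column among the matrices that occur in it. The index $j$ lies in exactly one of the intervals. Column $j$ of the combination is then a nontrivial combination of the vectors $w$ for that interval, which is a contradiction.

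All these matrices have zero first row, because $l_i\ge2$. Suppose that every member of $\mathcal L$ had zero first row. Then $A=\operatorname{diag}(1,\delta,\ldots,\delta)$ would give $I_{\mathcal L}\le\delta\operatorname{tr}\Sigma^{-1}$, while $I_{\rm II}\ge\|t_1\|^2=1/\Sigma_{11}$. This would force $\operatorname{eff}(\mathcal L)=0$, contrary to the hypothesis. So $\mathcal L$ has at least one further dimension.

(b) Put $c_j=C_{jj}/\Sigma_{jj}$. For $J\subset\{2,\ldots,m\}$, let $\mathcal L_J$ be the family generated by the equations
$$\sum_jc_jx_j\eta_j\qquad\text{and}\qquad x_s\eta_j\quad(j\in J,\ s\ge j).$$
Its dimension is $1+\sum_{j\in J}(m-j+1)$. Since $c_1x_1=t_1$, (S.2) gives
$$I_{\rm II}-I_{\mathcal L_J}\le\sum_{j\ge2,\ j\notin J}\|P_jt_j-c_jx_j\|^2 .\tag{S.4}$$
Taking $J=\{2,\ldots,m\}$ shows that $\mathcal E(\binom m2+1)=1$.

Next omit only $l$ from $J$, so that $\dim\mathcal L_J=\binom m2-(m-l)$. Define
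$$\nu=(C_{l1},\ldots,C_{ll})^T/\sqrt{\Sigma_{ll}},\qquad \theta=(P_lt_1,\ldots,P_lt_l)^T.$$
The vector $\nu$ has unit length, and $\nu_l^2=1-R_l^2$. Also $\nu^T\theta=P_lx_l/\sqrt{\Sigma_{ll}}=x_l/\sqrt{\Sigma_{ll}}$. Therefore $P_lt_l-c_lx_l=(\mathbf e_l-\nu_l\nu)^T\theta$, and
$$\|P_lt_l-c_lx_l\|^2\le R_l^2\sum_{j\le l}\|P_lt_j\|^2\le R_l^2I_{\rm II}.$$
The last step uses $\mathcal X_l\subset\mathcal X_j$ for $j\le l$. Thus $\operatorname{eff}(\mathcal L_J)\ge1-R_l^2$.

Conversely, apply (a) to the intervals $(j-1,j]$, $2\le j\le m$. It shows that any guarantee above $1-\min_jR_j^2$ requires $\binom m2+1$ matrices. ∎

### S.3. Proof of Theorem 2.1

(a) We use the distance formula of Arveson (1975). For any $m\times m$ matrix $O$, in operator norm,
$$\min_{T\in\mathcal T}\|O-T\|=\max_{1\le k<m}\|O_{1:k,\,k+1:m}\| .$$
For real $O$, taking real parts shows that $T$ can be chosen real.

Write $\Sigma=UU^T$ with $U$ upper triangular, and take
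$$O=C^{-1}\Sigma U^{-T}=\operatorname{Cov}(C^{-1}\varepsilon,U^{-1}\varepsilon).$$
The first $k$ entries of $C^{-1}\varepsilon$ form an orthonormal basis for the span of $\varepsilon_1,\ldots,\varepsilon_k$. The last $m-k$ entries of $U^{-1}\varepsilon$ do the same for $\varepsilon_{k+1},\ldots,\varepsilon_m$. Hence $\|O_{1:k,\,k+1:m}\|=\rho(k,m)$.

Let $T$ attain the minimum and put $V=CTU^T\in\mathcal T$. Then
$$|p^T(V-\Sigma)q|\le\rho\,(p^T\Sigma p)^{1/2}(q^T\Sigma q)^{1/2}\qquad(p,q\in\mathbb R^m).\tag{S.5}$$
So $W=\Sigma^{-1/2}V\Sigma^{-1/2}$ satisfies $\|W-I\|\le\rho<1$. In particular $W$ is invertible and
$$WW^T+(1-\rho^2)I\preceq W+W^T.$$
Multiply by $W^{-1}$ on the left and $W^{-T}$ on the right. For $L=(1-\rho^2)V^{-1}$, the result can be written as
$$L+L^T-L\Sigma L^T\succeq(1-\rho^2)\Sigma^{-1}.\tag{S.6}$$
Taking the trace against $A$ proves the first claim.

Inequality (S.5) passes to principal submatrices. Hence (S.6) holds with $V_{SS}$ and $\Sigma_{SS}$ in place of $V$ and $\Sigma$. Taking the trace against $A_{SS}$ and averaging over $S$ proves the second claim.

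(b) By (a) and $I_{\rm II}\le I_{\rm I}$, both quantities are at least $1-\rho^2$. Choose $k$ with $\rho(k,m)=\rho$. Theorem 2.2(a), applied to the single interval $(k,m]$, gives $\mathcal E(1)\le1-\rho^2$.

Finally, let $u$ attain (S.1) with $l=m$, and take $A=uu^T+\delta I$. Then (2.1) gives $I_{\rm II}\le N_k(u)+\delta\operatorname{tr}\Sigma^{-1}$, while $I_{\rm I}\ge N_m(u)$. Let $\delta\to0$. ∎

### S.4. Proof of Theorem 2.3

Let $J=\{j:|r_j|>\gamma\}$. If $J$ is empty, necessity in (a) is trivial. Otherwise $1-\gamma^2>1-\min_{j\in J}r_j^2$, and necessity follows from Theorem 2.2(a) with the intervals $(j-1,j]$, $j\in J$.

For sufficiency we use $\mathcal L_J$. Rescaling $x_j$ and $\varepsilon_j$ by the same factor at each visit, and $L$ inversely, preserves (2.1). We may therefore assume that $\Sigma_{jj}=1$. For $j\ge2$, we then have
$$c_j=(1-r_j^2)^{1/2},\qquad P_jt_j=(x_j-r_jy_j)/c_j,\qquad\text{where } y_j=P_jx_{j-1}.$$
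Put $q_j=\|y_j-r_jx_j\|^2/c_j^2\ge0$. Expanding the squares gives
$$\|P_jt_j-c_jx_j\|^2=r_j^2q_j,\qquad q_j=\|P_jt_j\|^2+\|y_j\|^2-\|x_j\|^2 .$$
Since $\|y_j\|\le\|x_{j-1}\|$ and $t_1=x_1$, the sum telescopes:
$$\sum_{j\ge2}q_j\le\sum_{j\ge2}\|P_jt_j\|^2+\|x_1\|^2-\|x_m\|^2\le I_{\rm II}.$$
By (S.4), $I_{\rm II}-I_{\mathcal L_J}\le\gamma^2I_{\rm II}$. This proves (a).

The first generator of $\mathcal L_J$ is $x_1\varepsilon_1+\sum_{j\ge2}x_j(\varepsilon_j-r_j\varepsilon_{j-1})$. Its matrix is bidiagonal, and the inverse has entries $r_{j+1}\cdots r_s=\Sigma_{sj}$ for $s\ge j$. This proves (b). Part (c) is the case in which every $r_j$ equals $a$. ∎

### S.5. Proof of Theorem 2.4

(a) The lower bound follows from Theorem 2.1 and $\rho\le\varrho_\infty$. For the upper bound, let $p=\lfloor m/h\rfloor$ and apply Theorem 2.2(a) to the intervals $(ih,(i+1)h]$, $1\le i<p$. Each has canonical correlation at least $\varrho_h$, and
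$$\sum_{i=1}^{p-1}\{m-(i+1)h+1\}\ge\frac{h(p-1)(p-2)}2\ge\frac{(m-3h)^2}{2h}.$$

For an autoregression of order $h$, the projection of the future onto the past involves only the last $h$ values. Since the covariance is symmetric under time reversal, the projection of the past onto the future involves only the first $h$ values. Thus $\varrho_h=\varrho_\infty$.

(b) *Step 1: a localized pattern.* Let $\Sigma_\infty$ be the covariance operator on $\ell^2(\mathbb Z)$. It is bounded, and $\Sigma_\infty\succeq\lambda I$ for some $\lambda>0$. For $S\subset\mathbb Z$, set
$$N_S(v)=\sup_{y\in\ell^2(S)}(2v^Ty-y^T\Sigma_\infty y).$$
This increases with $S$ and depends only on the entries of $v$ in $S$. The function $N_{\mathbb Z}$ is continuous on $\ell^2$.

Fix $\theta>1-\varrho_\infty^2$, and choose $p$ with $1-\varrho_p^2<\theta$. By (S.1), some $u^0$ supported on $(-p,0]$ has $N_{(-p,p]}(u^0)=1$ and $N_{(-p,0]}(u^0)=1-\varrho_p^2$. Let $y$ attain the latter supremum and put $g=\Sigma_\infty y$. Then $g=u^0$ on $(-p,0]$, and $N_{\mathbb Z}(g)=1-\varrho_p^2$.

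Put $u=g1_{(-h,0]}$ and $b=-g1_{(0,h]}$. For a sufficiently large fixed $h\ge p$,
$$N_{(-h,h]}(u)\ge1,\qquad N_{\mathbb Z}(u-b)\le\theta .$$

*Step 2: the covariate.* Let $m\ge2h+1$ and $r=\lfloor m/(2h+1)\rfloor$. For $i=1,\ldots,r$, let $u_i$ and $b_i$ be the translates of $u$ and $b$ by $(2i-1)h$. Their supports are disjoint and lie in $[1,l]$, where $l=2hr\le m-r$.

Let $f_1,\ldots,f_r$ be the last $r$ coordinate vectors, in uniformly random order and with independent random signs. For $0<\delta\le1$, put
$$v_i=u_i+\delta f_i,\qquad A=\sum_iv_iv_i^T+\delta^4I .$$
The $v_i$ have disjoint supports, so the eigenvalues of $A$ lie in $[\delta^4,|u|^2+2]$.

The variables $f_i^Tx$ are orthogonal with second moment $\delta^2+\delta^4$, and $Af_i=\delta u_i$ on $[1,l]$. By (S.3),
$$I_{\rm II}(A)\ge r/(1+\delta^2).\tag{S.7}$$

*Step 3: the information in $\mathcal L$.* The square root of $I_{\mathcal L}(A)$ is the supremum of $\operatorname{tr}(LA)$ over $L\in\mathcal L$ subject to
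$$\sum_iv_i^TL\Sigma L^Tv_i+\delta^4\operatorname{tr}(L\Sigma L^T)\le1 .$$
Triangularity gives $u_i^TLb_i=0$. Hence, with $M=\sum_if_ib_i^T$,
$$\operatorname{tr}(LA)=\Big\{\sum_iv_i^TL(v_i-b_i)+\delta^4\operatorname{tr}L\Big\}+\delta\langle L,M\rangle_F .$$
By Cauchy–Schwarz and Step 1, the expression in braces is at most
$$\Big\{\sum_iN_m(v_i-b_i)+\delta^4\operatorname{tr}\Sigma^{-1}\Big\}^{1/2}\le\sqrt r\,\big(\sqrt\theta+\delta/\sqrt\lambda\big)+\delta^2\sqrt{m/\lambda}.$$

For the remaining term, the constraint gives $\|L\|_F\le\delta^{-2}\lambda^{-1/2}$. For any fixed matrix $K$ with $\|K\|_F=1$, the random signs and order give
$$E\langle K,M\rangle_F^2\le r^{-1}\sum_i|Kb_i|^2\le|b|^2/r .$$
Sum this over an orthonormal basis of $\mathcal L$, and let $s_0=\dim\mathcal L$. For some realization of the $f_i$, the projection of $M$ onto $\mathcal L$ has squared norm at most $s_0|b|^2/r$. For that realization,
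$$\Big(\frac{I_{\mathcal L}(A)}r\Big)^{1/2}\le\sqrt\theta+\frac1{\sqrt\lambda}\Big(\delta+\delta^2\sqrt{\frac mr}+\frac{|b|\sqrt{s_0}}{\delta r}\Big).$$
We have $m/r\le4h+2$ and $s_0\le\tau m^2$. Choose $\theta$ close to $1-\varrho_\infty^2$, then $\delta$ small, and then $\tau$ small. Comparison with (S.7) finishes the proof. ∎

### S.6. Proof of Proposition 2.5

Let $\hat z_j$ be the pilot least squares predictor of $t_j$ from $x_j,\ldots,x_m$. Let $\hat L$ correspond to the equation $\sum_j\hat z_j\eta_j$. We have $\hat z_1=t_1$. For $j\ge2$, put $d=m-j+1\le m-1$. The standard formula for Gaussian random-design regression gives
$$E\|\hat z_j-P_jt_j\|^2=\frac d{n_0-d-1}\,\|t_j-P_jt_j\|^2 .$$
By (S.2) and Theorem 2.1(b),
$$E(I_{\rm II}-I_{\operatorname{span}\hat L})\le\frac{m-1}{n_0-m}(I_{\rm I}-I_{\rm II})\le\frac{m-1}{n_0-m}\cdot\frac{\rho^2}{1-\rho^2}\,I_{\rm II}.$$

For AR-1 errors, the equation is proportional to
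$$(1-a^2)x_1\varepsilon_1+\sum_{j\ge2}(x_j-a\hat y_j)(\varepsilon_j-a\varepsilon_{j-1}).$$
Collecting powers of $a$ gives the three equations in the statement. ∎

### S.7. Proof of Remark 2.6

Let $X$ be the design matrix, and assume (A1) and (A2) for all its columns and pairs of columns. Fix a direction $c$ and put $x=Xc$. The quadratic forms of the information matrices at $c$ satisfy (S.2), with two changes. The space $\mathcal X_j$ is now spanned by all entries in rows $j,\ldots,m$ of $X$, and $z$ ranges over the instruments generated by all columns.

Our lower bounds on efficiency use only (S.6), the nesting of the $\mathcal X_j$, and the fact that $x_j\in\mathcal X_j$. They therefore carry over.

For the upper bounds, let one column be a centered Gaussian vector with the unfavorable matrix $A$, independent of the errors and of the other columns. The information matrices are then block diagonal, and the block for that column is given by (2.1). ∎
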